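\documentclass[11pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\CE}{\mathrm{CE}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\Emax}{E_{\max}}

\title[An Elementary Proof of Equilibrium Existence]{An Elementary Proof of Equilibrium Existence in a Mean-Field Game Model of Insurance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Cohen, He and Liu that their insurance game with voluntary participation has a mean-field Nash equilibrium. The hypotheses are theirs: effort and types are bounded, the mean and variance of the loss are continuous and convex, and the type distribution is arbitrary. We fix optimal efforts by a formula, let indifferent agents choose first the higher and then the lower effort, and mix these two participation rules with a single weight. The tools are Fatou's lemma and the connectedness of an interval. Under the regularity assumptions of their uniqueness theorem, which include strict convexity and a bounded type density, we also derive their contraction estimate with a smaller constant. This gives uniqueness, and an optimal contract on their compact contract set, under a weaker small-interaction condition. The existence proof extends to finite contract menus.
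\end{abstract}

\maketitle

\noindent{\bf Keywords:} mean-field games, insurance, endogenous participation, aggregative games, tie-breaking

\noindent{\bf AMS Classification:} 91A16, 91B43, 91A65

\tableofcontents

\section{Introduction}

We revisit the insurance model of \citet{CHL}. An insurer posts a contract, and each member of a heterogeneous population decides whether to buy it and how much to spend on prevention. The loss of an agent depends on her own effort and on the average effort of the population. In equilibrium, the average that agents anticipate is the one that their decisions produce.

The main theorem of that paper, on which its contract-design problem rests, says that an equilibrium exists for every contract \citep[Theorem 3.1]{CHL}. The obstacle is that the average effort can jump when agents enter or leave the contract. We prove the theorem from first principles and under the same hypotheses. We then shorten the proofs of the accompanying results on uniqueness and on optimal contracts.

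{\bf Literature review.} The model builds on the cyber-insurance model with pre-screening of \citet{Khalili}. The existence proof in \citet[Appendix A.1]{CHL}, which is the only one we know for this game, integrates a best-response correspondence over the population and applies Kakutani's theorem. It also calls on the measurable maximum theorem, results on the measurability of unions and convex hulls, the Kuratowski--Ryll-Nardzewski selection theorem, Berge's theorem, and the closed-graph theorem for set-valued integrals of \citet{Aumann} and \citet{Yannelis}. A last step recovers individual strategies through measurable projections.

General existence theorems for games with a continuum of players go back to \citet{Schmeidler} and \citet{MasColell}. The closest one is that of \citet{Rath}, who places the fixed point in the space of averages; \citet{JacquotWan}, for example, obtain existence in aggregative games from his result. One could try to reduce the insurance game to such a theorem, but this would move the set-valued analysis into the citation without removing it.

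For a scalar aggregate, it is classical that a fixed point can be found by a crossing argument for semicontinuous functions; see \citet{MilgromRoberts}, \citet{Guillerme} and \citet{Wu}. Smallest and largest aggregates are also standard in the comparative statics of large games, as in \citet{AcemogluJensen} and \citet{Camacho}. We use both ideas and claim neither as new. Our use of Fatou's lemma is the scalar form of Aumann's principle that integration preserves upper semicontinuity. From \citet[Appendix A.2]{CHL} we borrow two devices: the truncation formula for optimal effort, derived there under strict convexity, and integration along the noise parameter to count marginal agents. All of these ingredients are proved below in the form in which we need them.

{\bf Our contribution.} First, we prove existence for bounded effort and continuous convex loss functions without any selection theorem, maximum theorem, set-valued integral or cited fixed-point theorem, see Theorem~\ref{thm:exist}. Second, under the regularity assumptions of \citet[Theorem 3.2]{CHL}, we obtain the conclusions of that theorem from one estimate and weaken its small-interaction condition, see Theorem~\ref{thm:unique}. Third, we deduce the existence of an optimal contract in this uniqueness regime, see Proposition~\ref{prop:insurer}, and we prove the existence statement for finite menus, whose proof is omitted in the original paper, see Proposition~\ref{prop:menu}.

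{\bf Methodological challenges and proof techniques.} A best response can be ambiguous for two reasons: several efforts may be optimal within one option, and the two options may tie. The first ambiguity can be discarded. The truncation formula, applied to the least minimizer of a convex function, gives an optimal effort that is continuous in the mean field, with no need for strict convexity. For the second ambiguity, two rules suffice: break every tie toward the higher effort, or break every tie toward the lower one. These rules use the same conditional efforts, so any mixture of them is already a best-response profile. Hence only two real-valued functions have to be integrated, and no strategies have to be reconstructed from an aggregate.

{\bf Organization.} Section~\ref{sec:model} describes the agents' game and states the existence and uniqueness theorems. Section~\ref{sec:insurer} treats the insurer, Section~\ref{sec:menu} treats menus, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendix; the existence proof is Appendix~\ref{app:exist} alone.

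\section{Lower-Level Mean-Field Game}\label{sec:model}

Types $\theta$ range over a probability space $(\Theta,\pi)$. A type has risk aversion $\gamma(\theta)$, effort cost $c(\theta)$ and pre-screening noise $\sigma(\theta)$. An agent who exerts effort $e$ when the mean effort is $m$ suffers a Gaussian loss with mean $\mu(e+xm)$ and variance $\lambda(e+xm)$. The {\it interdependence parameter} $x$ lies in $[0,1)$ in the original model; we need only $x\ge0$. Both $e$ and $m$ belong to
\[
I:=[0,\Emax],
\qquad\text{so that}\qquad
0\le e+xm\le Z:=(1+x)\Emax .
\]

\subsection{Outside and Inside the Contract}

A contract $(p,\alpha,\beta)$ specifies a premium $p\ge0$, a discount coefficient $\alpha\ge0$ and a coverage ratio $\beta\in[0,1]$. Under option $s\in\{\inn,\out\}$, the expected utility is $-\exp(\gamma\,\CE^s)$, so agents minimize the {\it certainty equivalent}
\begin{equation}\label{eq:CE}
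\CE^s(e;\theta,m)=a^s(\theta)+b^s(\theta)\,e+g^s(e+xm;\theta).
\end{equation}
With $\theta$ suppressed, its coefficients are
\begin{align*}
a^{\out}&=0, & b^{\out}&=c, & g^{\out}&=\mu+\tfrac12\gamma\lambda,\\
a^{\inn}&=p+\tfrac12\gamma\alpha^2\sigma^2, & b^{\inn}&=c-\alpha, & g^{\inn}&=(1-\beta)\mu+\tfrac12\gamma(1-\beta)^2\lambda .
\end{align*}
Define the optimal costs and their gap by
\[
V^s(\theta;m):=\min_{e\in I}\CE^s(e;\theta,m),
\qquad
\Delta(\theta;m):=V^{\inn}(\theta;m)-V^{\out}(\theta;m).
\]

\subsection{Mean-Field Nash Equilibrium}

A measurable participation probability $q:\Theta\to[0,1]$ is {\it admissible at $m$} if $q=1$ wherever $\Delta(\cdot;m)<0$ and $q=0$ wherever $\Delta(\cdot;m)>0$. In this terminology, Definition 3.1 of \citet{CHL} reads as follows.

\begin{definition}\label{def:eq}
A {\rm mean-field Nash equilibrium} consists of a number $m\in I$ and measurable functions $e^{\inn},e^{\out},q$ on $\Theta$ such that:
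\begin{enumerate}
\item[(1)] for every $\theta$ and each option $s$, the effort $e^s(\theta)$ minimizes $\CE^s(\cdot;\theta,m)$ over $I$;
\item[(2)] $q$ is admissible at $m$;
\item[(3)] $m=\int_\Theta\big[q\,e^{\inn}+(1-q)\,e^{\out}\big]\,d\pi$.
\end{enumerate}
\end{definition}

\subsection{Existence of Equilibrium}

\begin{assumption}\label{ass:exist}
\leavevmode
\begin{enumerate}
\item[(A1)] $\Emax<\infty$.
\item[(A2)] $\mu$ and $\lambda$ are convex and continuous on $[0,Z]$.
\item[(A3)] $\gamma>0$, $c\ge0$ and $\sigma\ge0$ are bounded measurable functions on $\Theta$.
\end{enumerate}
\end{assumption}

\begin{remark}
These are the hypotheses of \citet[Theorem 3.1]{CHL}. They allow atoms of $\pi$, multiple optimal efforts, and a positive mass of indifferent agents. The boundedness in (A3) is not used in our existence proof.
\end{remark}

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{ass:exist}, every contract $(p,\alpha,\beta)$ admits a mean-field Nash equilibrium.
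\end{theorem}

\begin{proof}[Sketch of the proof]
Choose optimal efforts that are continuous in $m$. Breaking ties upward and downward gives mean efforts $\Phi_+(m)\ge\Phi_-(m)$. The sets $\{\Phi_+(m)\ge m\}$ and $\{\Phi_-(m)\le m\}$ are nonempty, cover $I$, and are closed by Fatou's lemma, so they meet. At a common point, a mixture of the two rules is an equilibrium. Appendix~\ref{app:exist} gives the details.
\end{proof}

\begin{remark}
The mixing step cannot be dropped. Take the single type $(\gamma,c,\sigma)=(1,2,0)$, with $\Emax=1$, $x=\frac12$, $\mu(z)=2-z$, $\lambda=0$ and $(p,\alpha,\beta)=(\frac{11}4,3,1)$. Then $e^{\inn}=1$, $e^{\out}=0$ and $\Delta=(2m-1)/4$. The mean response is $1$ for $m<\frac12$ and $0$ for $m>\frac12$, and the only equilibrium has $m=q=\frac12$.
\end{remark}

\subsection{Uniqueness of Equilibrium}

\begin{assumption}\label{ass:unique}
\leavevmode
\begin{enumerate}
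\item[(U1)] $\Emax<\infty$.
\item[(U2)] On $[0,Z]$, the functions $\mu$ and $\lambda$ are strictly convex, and Lipschitz with constants $L_\mu$ and $L_\lambda$.
\item[(U3)] $\theta=(\gamma,c,\sigma)$ ranges over a nondegenerate compact box $\Theta=[\gamma_{\min},\gamma_{\max}]\times[0,c_{\max}]\times[\sigma_{\min},\sigma_{\max}]$ with $\gamma_{\min},\sigma_{\min}>0$.
\item[(U4)] $\alpha>0$ and $0\le\beta<1$.
\item[(U5)] $\pi$ has a Lebesgue density bounded by $C_f$.
\end{enumerate}
\end{assumption}

These conditions imply Assumption~\ref{ass:exist}. Set
\begin{gather*}
\ell:=(2-\beta)L_\mu+\tfrac12\gamma_{\max}\big(1+(1-\beta)^2\big)L_\lambda,\\
D:=\frac{C_f(\gamma_{\max}-\gamma_{\min})\,c_{\max}}{\gamma_{\min}\alpha^2\sigma_{\min}},
\qquad
\eta:=x\Emax D\ell .
\end{gather*}

\begin{remark}
In addition to (U1)--(U5), \citet[Theorem 3.2]{CHL} assume a small-interaction condition, which in our notation is
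\begin{equation}\label{eq:U6}
3x+x\Emax D\,(2c_{\max}+\alpha+\ell)<1. \tag{U6}
\end{equation}
Its left side is at least $x+\eta$. The next theorem therefore contains theirs.
\end{remark}

\begin{theorem}\label{thm:unique}
Under Assumption~\ref{ass:unique}, the optimal efforts $e^s(\theta;m)$ are unique for all $\theta\in\Theta$ and $m\in I$. The mean response
\[
\Phi(m):=\int_\Theta\big[q(\theta)\,e^{\inn}(\theta;m)+(1-q(\theta))\,e^{\out}(\theta;m)\big]\,d\pi(\theta)
\]
is the same for all $q$ admissible at $m$, and $\Phi:I\to I$ is Lipschitz with constant $x+\eta$. If $\eta<1$, then $\Phi$ has exactly one fixed point, and the equilibrium is unique up to changing $q$ on a $\pi$-null set. In particular, under \eqref{eq:U6} these conclusions hold and $\Phi$ is a contraction.
\end{theorem}

\begin{proof}[Sketch of the proof]
The types with $\Delta(\theta;m)\Delta(\theta;m')\le0$ have mass at most $xD\ell\,|m-m'|$. For $m=m'$, this says that ties are negligible. For $m\ne m'$, it bounds the mass of agents who switch options. See Appendix~\ref{app:unique}.
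\end{proof}

\section{Upper-Level Problem of the Insurer}\label{sec:insurer}

Let the contract $k=(p,\alpha,\beta)$ range over the nonempty compact set
\[
\mathcal K:=[0,p_{\max}]\times[\alpha_{\min},\alpha_{\max}]\times[0,\beta_{\max}],
\qquad \alpha_{\min}>0,\quad \beta_{\max}<1 .
\]
At an equilibrium $(m,e^{\inn},e^{\out},q)$ for $k$, the insurer earns
\begin{equation}\label{eq:profit}
\int_\Theta q\,\big[p-\alpha e^{\inn}-\beta\mu(e^{\inn}+xm)\big]\,d\pi .
\end{equation}
The following result contains \citet[Proposition 4.1]{CHL}, which assumes \eqref{eq:U6} uniformly on $\mathcal K$.

\begin{proposition}\label{prop:insurer}
Suppose that Assumption~\ref{ass:unique} and the inequality $\eta<1$ hold for every $k\in\mathcal K$. Then \eqref{eq:profit} defines a continuous function $\mathcal J(k)$ on $\mathcal K$. Hence $\mathcal J$ has a maximizer, which together with the equilibrium it induces is an exact Stackelberg equilibrium.
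\end{proposition}

\begin{proof}[Sketch of the proof]
Since ties are negligible, dominated convergence makes the mean response and the profit jointly continuous in $(k,m)$. The unique fixed point is then continuous in $k$. See Appendix~\ref{app:insurer}.
\end{proof}

\section{Contract Menu}\label{sec:menu}

Now let the options be $s\in\{\out,1,\dots,K\}$. For $s=1,\dots,K$, let $\CE^s$ be the function $\CE^{\inn}$ of a contract $(p_s,\alpha_s,\beta_s)$. In Definition~\ref{def:eq}, replace $q$ by a measurable probability vector $(q^s)_s$, and call it admissible at $m$ if, for every $\theta$, it is supported on the set $S(\theta;m)$ of options with the smallest $V^s(\theta;m)$. Condition (3) becomes $m=\int_\Theta\sum_s q^se^s\,d\pi$. This is the menu game of \citet[Section 5]{CHL} with effort restricted to $I$, except that $c$ and $\sigma$ may also vary across agents.

\begin{proposition}\label{prop:menu}
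Under Assumption~\ref{ass:exist}, every finite menu admits a mean-field Nash equilibrium.
\end{proposition}

\begin{proof}[Sketch of the proof]
The two extreme tie-breaking rules suffice for any finite number of options. See Appendix~\ref{app:menu}.
\end{proof}

\section{Conclusions and Future Outlook}\label{sec:conclusion}

With bounded effort and continuous convex loss functions, existence in the insurance game comes down to choosing two numbers: the mean effort and one tie-breaking weight. The argument depends on the order and the connectedness of the real line. It does not cover the graphon version suggested by \citet{CHL}, in which the aggregate is a function.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
\leavevmode

\medskip\noindent{\bf Step 1. Optimal efforts that are continuous in $m$.}
For each option $s$, the function $F^s(z;\theta):=b^s(\theta)z+g^s(z;\theta)$ is continuous and convex in $z\in[0,Z]$, and measurable in $\theta$. Let $z^s(\theta)$ be its least minimizer. By convexity, $F^s$ is nonincreasing to the left of $z^s$ and nondecreasing to the right. The function $z^s$ is measurable, because for $r\in[0,Z]$,
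\[
\{\theta: z^s(\theta)>r\}=\bigcup_{u\in\mathbb Q\cap(r,Z]}\{\theta: F^s(u;\theta)<F^s(r;\theta)\}.
\]
Indeed, if $z^s>r$, then $F^s(z^s)<F^s(r)$, and a rational $u$ slightly below $z^s$ works. If $z^s\le r$, then $F^s$ is nondecreasing on $[r,Z]$, and no $u$ works.

By \eqref{eq:CE}, $\CE^s(e;\theta,m)$ differs from $F^s(e+xm;\theta)$ by a term that does not involve $e$. It is therefore minimized over $I$ by bringing $e+xm$ as close to $z^s(\theta)$ as possible, that is, by
\begin{equation}\label{eq:effort}
e^s(\theta;m):=\min\big\{\Emax,\,(z^s(\theta)-xm)^+\big\}.
\end{equation}
This effort is continuous in $m$ and measurable in $\theta$. Substituting it into \eqref{eq:CE} shows that the same is true of $V^s$ and of $\Delta$.

\medskip\noindent{\bf Step 2. The two extreme tie-breaking rules.}
Let $q_\pm(\theta;m)$ equal $1$ if $\Delta<0$, or if $\Delta=0$ and $\pm(e^{\inn}-e^{\out})>0$, and let it equal $0$ otherwise. Both rules are measurable in $\theta$ and admissible at $m$. Put
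\[
e_\pm:=q_\pm e^{\inn}+(1-q_\pm)e^{\out},
\qquad
\Phi_\pm(m):=\int_\Theta e_\pm(\theta;m)\,d\pi(\theta).
\]
At a tie, $e_+=\max_s e^s$ and $e_-=\min_s e^s$; elsewhere $e_+=e_-$. Thus $0\le\Phi_-\le\Phi_+\le\Emax$.

Let $m_n\to m$ in $I$. We claim that, for every $\theta$,
\begin{equation}\label{eq:semi}
\limsup_n e_+(\theta;m_n)\le e_+(\theta;m),
\qquad
\liminf_n e_-(\theta;m_n)\ge e_-(\theta;m).
\end{equation}
If $\Delta(\theta;m)\ne0$, then for large $n$ the agent picks the same option at $m_n$ as at $m$, and its effort is continuous. If $\Delta(\theta;m)=0$, then $e_\pm(\theta;m_n)$ lies between $\min_s e^s(\theta;m_n)$ and $\max_s e^s(\theta;m_n)$, which tend to $e_-(\theta;m)$ and $e_+(\theta;m)$. This proves \eqref{eq:semi}. Fatou's lemma, applied to the nonnegative functions $\Emax-e_+$ and $e_-$, now gives
\begin{equation}\label{eq:Fatou}
\limsup_n\Phi_+(m_n)\le\Phi_+(m),
\qquad
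\liminf_n\Phi_-(m_n)\ge\Phi_-(m).
\end{equation}

\medskip\noindent{\bf Step 3. Crossing and mixing.}
By \eqref{eq:Fatou}, the sets $\{m\in I:\Phi_+(m)\ge m\}$ and $\{m\in I:\Phi_-(m)\le m\}$ are closed. The first contains $0$, the second contains $\Emax$, and they cover $I$ because $\Phi_-\le\Phi_+$. Since $I$ is connected, they share a point $m^*$. Then $\Phi_-(m^*)\le m^*\le\Phi_+(m^*)$, so
\[
m^*=t\,\Phi_+(m^*)+(1-t)\,\Phi_-(m^*)\qquad\text{for some }t\in[0,1].
\]
Take the efforts $e^s(\cdot;m^*)$ and the participation probability
\[
q:=t\,q_+(\cdot;m^*)+(1-t)\,q_-(\cdot;m^*).
\]
Condition (1) of Definition~\ref{def:eq} holds by Step 1. Condition (2) holds because a mixture of admissible rules is admissible. The integral in condition (3) is affine in $q$, so it equals $t\,\Phi_+(m^*)+(1-t)\,\Phi_-(m^*)=m^*$. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

By (U2) and $\beta<1$, both certainty equivalents are strictly convex in $e$. Hence \eqref{eq:effort} gives the only optimal efforts. Fix $m\ge m'$ in $I$.

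\medskip\noindent{\bf Step 1. The mass of types that tie or switch.}
The Lipschitz constants of $g^{\inn}$ and $g^{\out}$ add up to at most $\ell$. In \eqref{eq:CE}, the mean field appears only in $g^s(e+xm;\theta)$, and taking a minimum over $e\in I$ preserves a common Lipschitz bound. Moreover, $\sigma$ appears only in $a^{\inn}$. Therefore
\[
\Delta(\theta;m)=\tfrac12\gamma\alpha^2\sigma^2-h(\gamma,c;m)
\]
for a function $h$ that is $x\ell$-Lipschitz in $m$. Consider the measurable set
\[
T:=\{\theta:\Delta(\theta;m)\,\Delta(\theta;m')\le0\}.
\]
For fixed $(\gamma,c)$, a type belongs to $T$ exactly when $\frac12\gamma\alpha^2\sigma^2$ lies in the closed interval with endpoints $h(\gamma,c;m)$ and $h(\gamma,c;m')$. The derivative of $\frac12\gamma\alpha^2\sigma^2$ in $\sigma$ is at least $\gamma_{\min}\alpha^2\sigma_{\min}$, so these values of $\sigma$ lie in an interval of length at most $x\ell(m-m')/(\gamma_{\min}\alpha^2\sigma_{\min})$. Integrating over $(\gamma,c)$ and using (U5), we get
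\begin{equation}\label{eq:switch}
\pi(T)\le xD\ell\,(m-m').
\end{equation}
The case $m=m'$ shows that $\{\Delta(\cdot;m)=0\}$ is $\pi$-null. Thus all rules admissible at $m$ agree almost everywhere, and $\Phi$ is well defined.

\medskip\noindent{\bf Step 2. The increment of $\Phi$.}
Let $q$ and $q'$ be admissible at $m$ and $m'$, respectively, and put $\delta^s:=e^s(\cdot;m)-e^s(\cdot;m')$. Then
\[
\Phi(m)-\Phi(m')=\int_\Theta\big[q\,\delta^{\inn}+(1-q)\,\delta^{\out}\big]\,d\pi
+\int_\Theta(q-q')\big[e^{\inn}(\cdot;m')-e^{\out}(\cdot;m')\big]\,d\pi .
\]
By \eqref{eq:effort}, $-x(m-m')\le\delta^s\le0$, and the first integral obeys the same bounds. The second integrand vanishes outside $T$ and has absolute value at most $\Emax$. Hence \eqref{eq:switch} yields
\[
-(x+\eta)(m-m')\le\Phi(m)-\Phi(m')\le\eta\,(m-m').
\]
This proves the Lipschitz bound. If $\eta<1$, the upper bound rules out two distinct fixed points. An equilibrium exists by Theorem~\ref{thm:exist}, and the mean effort of any equilibrium is a fixed point of $\Phi$. That fixed point determines both efforts everywhere and, by Step 1, determines $q$ almost everywhere. \qed

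\subsection{Proof of Proposition~\ref{prop:insurer}}\label{app:insurer}

We display the dependence on $k$. Let $P(k,m)$ be the integral \eqref{eq:profit} with $e^{\inn}=e^{\inn}(\cdot;k,m)$ and $q=\mathbf 1_{\{\Delta(\cdot;k,m)<0\}}$. By Theorem~\ref{thm:unique}, $\Phi(k,\cdot)$ has a unique fixed point $m^*(k)$, and $\mathcal J(k)=P(k,m^*(k))$ is well defined.

Let $(k_n,m_n)\to(k,m)$ in $\mathcal K\times I$, and fix $\theta$. Since $\CE^s$ is jointly continuous in $(e,k,m)$, every limit point of $e^s(\theta;k_n,m_n)$ is optimal at $(k,m)$, and so equals $e^s(\theta;k,m)$. As $I$ is compact, the efforts converge, and then so does $\Delta$. Consequently $\mathbf 1_{\{\Delta<0\}}$ converges outside the null set $\{\Delta(\cdot;k,m)=0\}$. All integrands are uniformly bounded, so $\Phi$ and $P$ are continuous on $\mathcal K\times I$ by dominated convergence.

If $k_n\to k$, every limit point of $m^*(k_n)$ is therefore a fixed point of $\Phi(k,\cdot)$, and so equals $m^*(k)$. Thus $m^*$ and $\mathcal J$ are continuous, and $\mathcal J$ attains its maximum on the compact set $\mathcal K$. \qed

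\subsection{Proof of Proposition~\ref{prop:menu}}\label{app:menu}

Step 1 of Appendix~\ref{app:exist} applies to each option. Let $e_+(\theta;m)$ and $e_-(\theta;m)$ be the largest and the smallest of the efforts $e^s(\theta;m)$ with $s\in S(\theta;m)$. Let $q_\pm$ put mass one on the first option in $S(\theta;m)$, in a fixed ordering, whose effort is $e_\pm$. These rules are defined by finitely many comparisons of measurable functions, so they are measurable, and they are admissible at $m$.

If $m_n\to m$, continuity of the finitely many $V^s$ gives $S(\theta;m_n)\subset S(\theta;m)$ for large $n$. Together with the continuity of the efforts, this proves \eqref{eq:semi}, and hence \eqref{eq:Fatou}. Step 3 of Appendix~\ref{app:exist} now applies without change. \qed

\end{document}
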